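# Near-Optimality of Sampling for Distributed Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties that share a labeled dataset can learn a class of VC dimension $d$ to excess error $\varepsilon$ by publishing $O(d/\varepsilon^2)$ random examples. For interactive, randomized and improper protocols, the known lower bound is only $\tilde\Omega(1/\varepsilon)$. We show that the exponent $2$ cannot be replaced by any smaller universal constant. First, $k$ parties learning halfspaces in $\mathbb R^d$ need $d\,\varepsilon^{-2+O(1/k+1/d)}$ communication, up to logarithms and a factor depending on $k$. Thus a constant number of parties and a constant dimension force an exponent arbitrarily close to $2$, and four parties already force an exponent above $1$. Second, once $d$ exceeds a multiple of $\log(1/\varepsilon)$, there is a class for which two parties must exchange $\Omega(d/(\varepsilon^2\log(d/\varepsilon)))$ examples or bits. This matches sampling up to one logarithm.

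## 1 Introduction

Training data are often divided among a few owners, such as hospitals or data centers, and moving the data can cost more than processing them. When some hypothesis fits the labels perfectly, distributed boosting reaches error $\varepsilon$ with communication logarithmic in $1/\varepsilon$ [Balcan et al., 2012; Daumé et al., 2012]. Similar savings hold if the learner may exceed the optimal error by a constant factor [Chen et al., 2016].

The agnostic goal, error at most $\mathrm{OPT}+\varepsilon$, is much less well understood. For two parties, Kane et al. [2019] proved a lower bound of $\tilde\Omega(1/\varepsilon)$ and an upper bound of $\tilde O_d(\varepsilon^{-2+2/(d+1)})$, and they left the dependence on $\varepsilon$ open. The difficulty is that the learner may output a classifier outside the class. Hard instances from communication complexity hide one good hypothesis among many slightly good ones. An improper learner can combine the slightly good ones and never find the hidden one.

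We ask whether this freedom, together with interaction and randomness, always saves a fixed power of $1/\varepsilon$ over sampling. To show that it does not, we construct instances in which the parties' data cancel almost exactly, so that almost nothing is left to combine. The parties form two teams. Each team stores a number in base $m$, one digit per party. The only noise sits in the lowest digit, and we prove that it hides a change in the highest digit.

The paper makes three contributions: (1) we prove a lower bound for halfspaces whose exponent tends to $2$ as the fixed number of parties and the fixed dimension grow; (2) we give the transfer lemma behind this bound, which passes indistinguishability from one digit to the next; (3) we determine the worst-case two-party complexity up to one logarithm whenever $d\ge C\log(1/\varepsilon)$.

## 2 Problem Formulation

### 2.1 Notation and Setup

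Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Each of $k$ parties holds a sample of labeled examples $(x,y)$. The samples have a common, publicly known size. For the pooled sample $S$, define
$$\mathrm{adv}(f)=\frac1{|S|}\sum_{(x,y)\in S}y f(x)=1-2\,\mathrm{err}_S(f).$$

We use the model of Kane et al. [2019], extended to $k$ parties and public randomness. The parties write on a common blackboard, with no limit on the number of rounds. Writing a bit, or an example from one's own sample, costs one unit. The output is an arbitrary classifier $f:\mathcal X\to\{\pm1\}$ determined by the transcript $\Pi$ and the random string.

We write $\mathrm{TV}$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information in nats. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

### 2.2 Formulation

A protocol *$\varepsilon$-learns* $\mathcal H$ if, on every input, with probability at least $2/3$,
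$$\mathrm{adv}(f)\ge\max_{h\in\mathcal H}\mathrm{adv}(h)-2\varepsilon. \tag{1}$$
Let $T_k(\mathcal H,\varepsilon)$ be the least worst-case cost of such a protocol, maximized over the sample size. Let $\mathrm{HS}_d$ be the class of halfspaces in $\mathbb R^d$.

Two upper bounds serve as benchmarks. Publishing a uniform subsample gives $T_k(\mathcal H,\varepsilon)=O(d/\varepsilon^2)$ for VC dimension $d$ [Talagrand, 1994]. If each party instead publishes a low-discrepancy subsample [Matoušek, 1995], then for $d\ge2$,
$$T_k(\mathrm{HS}_d,\varepsilon)=O_d\big(k\,\varepsilon^{-2+2/(d+1)}\big). \tag{2}$$

The saving in (2) vanishes as $d$ grows. The known lower bound leaves room for a saving that does not vanish, in either of two senses.

- **Q1.** Is there $\alpha<2$ such that $T_k(\mathcal H,\varepsilon)=O_{k,d}(\varepsilon^{-\alpha})$ for all $k$, all $d$, and all classes of VC dimension $d$?
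- **Q2.** Is there $\alpha<2$ such that $T_2(\mathcal H,\varepsilon)\le\mathrm{poly}(d)\,\varepsilon^{-\alpha}$ for all classes of VC dimension $d$?

We answer both questions negatively.

## 3 Hard Instances and Indistinguishability

### 3.1 From Vectors to Samples

Let $\mathcal X_0$ be finite, and let $\langle\cdot,\cdot\rangle$ be the inner product under its uniform distribution.

**Assumption 1 (Orthogonal System).** The class $\mathcal H_0\subseteq\{\pm1\}^{\mathcal X_0}$ is closed under negation. There are pairwise orthogonal functions $\varphi_1,\dots,\varphi_U:\mathcal X_0\to\{-1,0,1\}$ and $\kappa\in(0,1]$ such that $\max_{h\in\mathcal H_0}\langle\varphi_l,h\rangle\ge\kappa$ for every $l$.

Let $\mathcal H_0^s$ be the class on $[s]\times\mathcal X_0$ that applies an arbitrary member of $\mathcal H_0$ in each of $s$ blocks. A *coordinate* is a pair $i=(b,l)\in[s]\times[U]$. For a classifier $f$, put $\hat f_{b,l}=\langle\varphi_l,f(b,\cdot)\rangle$. Bessel's inequality gives
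$$\sum_l\hat f_{b,l}^{\,2}\le1\quad\text{for every block } b. \tag{3}$$

Fix a positive integer $R$. A party converts an integer vector $z$ with $\sqrt s\,\|z\|_2\le R$ into a sample as follows. It sets $g(b,x)=\sum_lz_{b,l}\varphi_l(x)$ and takes $2|g(b,x)|$ copies of $(b,x)$ with label $\operatorname{sign}g(b,x)$. By orthogonality and Cauchy–Schwarz, this uses at most $2|\mathcal X_0|R$ examples. It pads to exactly that size with pairs of oppositely labeled copies of one point. A party whose vector is too long uses $z=0$ instead.

If no vector is too long and the $k$ vectors sum to $\zeta$, then
$$\mathrm{adv}(f)=\frac1{kR}\sum_i\zeta_i\hat f_i. \tag{4}$$

### 3.2 Indistinguishability of a Planted Coordinate

Fix integers $1\le r\le k/2$, $m\ge2$ and $t\ge s$, and a number $\eta\in(0,1]$. Put
$$M=m^r,\qquad K=16^{r+1}\eta^{-4},\qquad N_j=Kt\,m^{2(r-j)+1}\quad(j\in[r]),$$
and suppose that
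$$U\ge10KM^2t/s. \tag{5}$$

The two teams are $A_1,\dots,A_r$ and $B_1,\dots,B_r$. Any remaining party holds the zero vector. The *state* of a coordinate is a pair of digit vectors $(u,v)\in\{0,\dots,m\}^r\times\{0,\dots,m\}^r$. At that coordinate, $A_j$ holds $u_jm^{j-1}$ and $B_j$ holds $-v_jm^{j-1}$.

Let $e_1,\dots,e_r$ be the standard basis vectors, and let $e_0=0$. For $j\in[r]$ and $a\in\{0,\dots,m-1\}$, define
$$w_{j,a}=ae_j+me_{j-1}.$$
For $j\ge2$, the digit vectors $w_{j,a}$ and $(a+1)e_j$ represent the same number, before and after a carry.

Each coordinate independently receives a *type* from the following table. A type has probability equal to its expected count divided by $sU$. For an edge type, an independent fair bit selects one of the two listed states.

| Type | Level | State | Expected count |
|---|---|---|---|
| $A$-edge $(j,a)$ | $j$ | $(w_{j,a},w_{j,a})$ or $((a+1)e_j,w_{j,a})$ | $N_j$ |
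| $B$-edge $(j,a)$ | $j$ | $((a+1)e_j,w_{j,a})$ or $((a+1)e_j,(a+1)e_j)$ | $N_j$ |
| rest $(j,a)$, $j\ge2$ | $j$ | $(ae_j,ae_j)$ | $N_j$ |
| balance | $1$ | $(0,e_1)$ | $mN_1$ |
| planted | none | $(me_r,0)$ | $s$ |
| empty | none | $(0,0)$ | the remainder |

Level $j$ has total expected count $3mN_j$, and $\sum_j3mN_j\le4KtM^2$. By (5), a coordinate is therefore empty with probability at least $1/2$.

The sum $\zeta_i$ equals $M$ at a planted coordinate. At an empty coordinate, or one of level at least $2$, it equals $0$. Conditionally on not being planted, $\zeta_i$ lies in $\{-1,0,1\}$ and has mean zero, because the balance type offsets the edges of level $1$.

Now fix a deterministic protocol with at most $2^t$ transcripts. Draw a uniform coordinate $J$ and overwrite its state by $(u,v)$. Let $Z_j$ list the types of all other coordinates, together with the bits of those whose level exceeds $j$. Let $P_j^{u,v}$ be the law of $(J,Z_j,\Pi)$, and put
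$$\delta_j=\mathrm{TV}\big(P_j^{0,0},P_j^{me_j,me_j}\big).$$

**Lemma 1 (Transfer Between Digits).** *For $2\le j\le r$ and $0\le a<m$,*
$$\mathrm{TV}\big(P_j^{ae_j,ae_j},P_j^{w_{j,a},w_{j,a}}\big)\le4\delta_{j-1}+t/N_j.$$

Lemma 1 (proved in Appendix A.2) says that a change that goes unnoticed at an empty coordinate also goes unnoticed at a rest coordinate. The parties holding the lower digits cannot tell these two types apart. Hence the same likelihood ratio governs both, and its average can be moved from one type to the other by reweighting. The constant multiplier $4$ is what allows us to iterate.

**Proposition 1 (Indistinguishability).** $\mathrm{TV}\big(P_r^{me_r,0},P_r^{0,0}\big)\le\eta$.

Proposition 1 (proved in Appendix A.3) shows that noise of size $1$ hides a signal of size $m^r$.

## 4 Lower Bounds for Distributed Agnostic Learning

### 4.1 Classes with an Orthogonal System

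**Proposition 2 (General Lower Bound).** *Let Assumption 1 hold with $U\ge\varepsilon^{-4}$, and let $1\le r\le k/2$. Suppose a protocol $\varepsilon$-learns $\mathcal H_0^s$ and has at most $2^t$ transcripts for each random string, where $t\ge s$. Then*
$$t\ge C^{-r}k^{-2}\,s\,\kappa^6\,\varepsilon^{-2r/(r+1)}.$$

The proof is in Appendix A.4. To see where the exponent comes from, take $s=1$ and treat $\kappa$ as a constant. An improper learner can extract about $\sqrt t$ from the noise, so we need $m^r\approx\sqrt t$. The parties' vectors have length about $m^{r+1}\sqrt t$. The planted hypothesis then has advantage about $1/(m\sqrt t)\approx t^{-(r+1)/(2r)}$.

### 4.2 Learning Halfspaces

**Theorem 1 (Lower Bound for Halfspaces).** *For $d\ge3$, $0<\varepsilon\le1/4$ and every integer $1\le r\le k/2$,*
$$T_k(\mathrm{HS}_d,\varepsilon)\ \ge\ \frac{d}{C^rk^2\log^8(d/\varepsilon)}\left(\frac1\varepsilon\right)^{2-\frac2{r+1}-\frac{24}{d-2}}.$$

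Theorem 1 (proved in Appendix A.5) answers Q1. Together with (2), it gives, for fixed $k$ and $d$ as $\varepsilon\to0$,
$$2-\frac2{\lfloor k/2\rfloor+1}-\frac{24}{d-2}-o(1)\ \le\ \frac{\log T_k(\mathrm{HS}_d,\varepsilon)}{\log(1/\varepsilon)}\ \le\ 2-\frac2{d+1}+o(1).$$
For $k\ge d$ the exponent is thus $2-\Theta(1/d)$. For four parties and $d\ge75$ it is strictly larger than $1$.

### 4.3 Reducing the Number of Parties to Two

When the VC dimension may be logarithmic in $1/\varepsilon$, the digits are unnecessary. We use examples with very many features, so that each example reveals very little about any one hypothesis.

**Theorem 2 (Optimality of Sampling for Two Parties).** *There are constants $c,\varepsilon_0>0$ such that the following holds. If $0<\varepsilon\le\varepsilon_0$ and $d\ge7\log_2\lceil d/\varepsilon\rceil$, then some finite class $\mathcal H$ of VC dimension at most $d$ satisfies*
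$$T_2(\mathcal H,\varepsilon)\ge\frac{c\,d}{\varepsilon^2\log(d/\varepsilon)}.$$

Theorem 2 (proved in Appendix A.6) is within one logarithm of the sampling bound. Taking $d=\Theta(\log(1/\varepsilon))$ gives $\Omega(1/\varepsilon^2)$, which answers Q2. The bound holds although each example carries polynomially many bits at unit cost.

## 5 Related Work

**Distributed Learning.** Balcan et al. [2012] and Daumé et al. [2012] gave protocols based on boosting. Braverman et al. [2021] obtained nearly tight two-party bounds for realizable halfspaces. The closest work to ours is that of Kane et al. [2019], whose agnostic lower bound embeds set disjointness in the class of singletons. Filmus et al. [2022] used the same embedding for randomized protocols under a promise on the optimal error. These reductions give exponent $1$. Huang and Yi [2014] proved lower bounds for computing $\varepsilon$-approximations. That task requires estimating the error of every hypothesis, which a learner need not do.

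**Information Complexity.** Gap problems for the $\ell_\infty$ distance were studied by Saks and Sun [2002] and Bar-Yossef et al. [2004]. From the latter paper we take conditional information cost, the walk along an alternating path of inputs, and inequality (F3) below. Our additions are the carry construction with Lemma 1, and the accounting for transmitted examples in Theorem 2. The exponential inequality in Lemma 1 is of the offset kind used by Liang et al. [2015]. Controlling a selected statistic by mutual information follows Russo and Zou [2016] and Xu and Raginsky [2017].

## 6 Conclusion

Interaction, randomness and improper output do not yield a universal polynomial saving over sampling in distributed agnostic learning. This holds for halfspaces with constantly many parties in constant dimension, and for two parties in logarithmic VC dimension. We do not determine the exact exponent for each fixed pair $(k,d)$. In particular, Theorem 1 gives no exponent above $1$ for $k\le3$, and the class in Theorem 2 depends on $\varepsilon$.

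## Appendix A Proofs

### A.1 Standard Facts

**(F1)** For a deterministic protocol, $\mathbf 1[\Pi=\pi]$ is a product of indicators, each depending on one party's input.

**(F2)** If the bits $\xi_i$ are independent given $D$, then $\sum_iI(\xi_i;\Pi\mid D)\le I(\xi;\Pi\mid D)$. If a fair bit selects which of two laws $P,Q$ generates an observation, then their mutual information is at least $\mathrm{TV}(P,Q)^2/2$, by Pinsker's inequality.

**(F3)** [Bar-Yossef et al., 2004] Suppose four distributions factor as $P^{x,y}(o)=\alpha_x(o)\beta_y(o)$ for $x\in\{u,u'\}$ and $y\in\{v,v'\}$, with nonnegative factors. Then
$$\mathrm{TV}(P^{u',v},P^{u,v})\le2\sqrt{\mathrm{TV}(P^{u',v'},P^{u,v})}.$$
To verify this, put $H^2(P,Q)=1-\sum\sqrt{PQ}$. By the AM–GM inequality,
$$H^2(P^{u,v},P^{u',v})+H^2(P^{u,v'},P^{u',v'})=2-\sum\sqrt{\alpha_u\alpha_{u'}}\,(\beta_v+\beta_{v'})\le2H^2(P^{u,v},P^{u',v'}).$$
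Now use $H^2\le\mathrm{TV}\le\sqrt2H$.

**(F4)** Suppose each of the $U\ge2$ coordinates in each of $s$ blocks is planted independently with probability $1/U$. A block contains exactly one planted coordinate with probability at least $1/e$. Hence at least $s/5$ blocks do so with probability at least $(1/e-1/5)/(4/5)>0.2$. A learning protocol satisfies (1) with probability at least $2/3$ on every input. So this event and (1) hold together with probability more than $0.13$.

### A.2 Proof of Lemma 1

Since $Z_j$ is a function of $Z_{j-1}$, it suffices to bound
$$\Delta=\mathrm{TV}\big(P_{j-1}^{ae_j,ae_j},P_{j-1}^{w_{j,a},w_{j,a}}\big).$$

Call $A_l$ and $B_l$ *low* if $l<j$. For each coordinate $i$, let $V_i$ record:

- its type, if its level is below $j$;
- its type and bit, if it is an edge of level $j$;
- the symbol $\bot$ otherwise.

The low parties hold zero wherever $V_i=\bot$. Their inputs are thus determined by $V$ and the bits of level below $j$. Those bits affect no other party.

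Let $L(V,\pi)$ be the probability, over the bits of level below $j$, that all low parties' indicators in (F1) equal one. For $i$ with $V_i=\bot$, let $L_i(V,\pi)$ be the same probability after the digits of $A_{j-1}$ and $B_{j-1}$ at $i$ are set to $m$. Define
$$\psi_i(V,\pi)=\big(1-L_i(V,\pi)/L(V,\pi)\big)_+\in[0,1],$$
with $\psi_i=0$ when $L=0$.

Condition on $J=i$ and $Z_{j-1}$. These determine $V$, where we set $V_i=\bot$. The parties that are not low then have fixed inputs, which are the same in the states $(ae_j,ae_j)$ and $(w_{j,a},w_{j,a})$. By (F1), the likelihood ratio between these two states is $L_i/L$ wherever the first has positive probability. This ratio does not involve $a$. Since $\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$, and $w_{j,0}=me_{j-1}$, we get
$$\Delta=\mathbb E_{P_{j-1}^{ae_j,ae_j}}\psi_J(V,\Pi),\qquad\delta_{j-1}=\mathbb E_{P_{j-1}^{0,0}}\psi_J(V,\Pi). \tag{6}$$

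Now work under the original distribution, with no coordinate overwritten. Let $\beta$ be the probability of the rest type $(j,a)$ divided by the probability of the empty type. By (5), $\beta\le2N_1/(sU)\le1/4$. For a fixed transcript $\pi$, put
$$G(\pi)=\sum_{i:V_i=\bot}\psi_i(V,\pi)\Big(\mathbf 1[i\text{ has rest type }(j,a)]-4\beta\,\mathbf 1[i\text{ is empty}]\Big).$$
The coordinates are independent, so conditioning on either of these types at $i$ has the same effect as overwriting $i$ by its state. Hence (6) gives
$$\mathbb E\,G(\Pi)=N_j(\Delta-4\delta_{j-1}).$$

Given $V$, the types of the $\bot$ coordinates are independent. Each is the rest type $(j,a)$ with some probability $q$, and is empty with probability $q/\beta$. The exponential of one summand therefore has conditional mean
$$1+q(e^{\psi_i}-1)-\frac q\beta\big(1-e^{-4\beta\psi_i}\big)\le1+2q\psi_i-2q\psi_i=1.$$
Here we used $e^x-1\le2x$ and $1-e^{-x}\ge x/2$ on $[0,1]$. Thus $\mathbb Ee^{G(\pi)}\le1$ for each fixed $\pi$. By Jensen's inequality,
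$$\mathbb E\,G(\Pi)\le\ln\sum_\pi\mathbb Ee^{G(\pi)}\le t.$$
This gives $\Delta\le4\delta_{j-1}+t/N_j$. ∎

### A.3 Proof of Proposition 1

Fix $j$. For an edge type $\sigma$ of level $j$, let $\Delta_\sigma$ be the total variation distance between the laws $P_j^{u,v}$ at its two states.

Let $D$ consist of all types and all bits of level above $j$. Given $D$, the bits of level $j$ are independent and fair. Apply (F2), group the coordinates by type, and use that $\Pi$ has entropy at most $t$. This gives
$$\sum_\sigma N_j\Delta_\sigma^2/2\le t.$$
There are $2m$ edge types of level $j$, so $\sum_\sigma\Delta_\sigma\le2\sqrt{mt/N_j}$.

For $a=0,\dots,m-1$, follow the path
$$(ae_j,ae_j)\to(w_{j,a},w_{j,a})\to((a+1)e_j,w_{j,a})\to((a+1)e_j,(a+1)e_j).$$
The first step is trivial for $j=1$ and is covered by Lemma 1 for $j\ge2$. The other two steps are edges. Set $\delta_0=0$. The triangle inequality and $mt/N_j=m^{-2(r-j)}/K$ give
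$$\delta_j\le4m\delta_{j-1}+\frac{mt}{N_j}+2\sqrt{\frac{mt}{N_j}}\le4m\delta_{j-1}+\frac{3m^{-(r-j)}}{\sqrt K}.$$
Consequently,
$$\delta_r\le\frac3{\sqrt K}\sum_{j=1}^r4^{r-j}\le\frac{4^r}{\sqrt K}=\frac{\eta^2}4.$$

Each bit affects only one team. Given $(J,Z_r)$, the two teams' inputs are therefore independent, with laws depending only on $u$ and only on $v$, respectively. By (F1), the laws $P_r^{u,v}$ factor as in (F3). Hence $\mathrm{TV}(P_r^{me_r,0},P_r^{0,0})\le2\sqrt{\delta_r}\le\eta$. ∎

### A.4 Proof of Proposition 2

Put $\tau=\sqrt{t/s}/\kappa\ge1$. Since $t=s\kappa^2\tau^2$, it suffices to refute
$$\tau^{1+1/r}\le C_1^{-r}\kappa^2/(k\varepsilon) \tag{7}$$
for a large absolute constant $C_1$. Assume (7), and use the construction of Section 3 with
$$\eta=\kappa/2000,\qquad m=\big\lceil(200\tau)^{1/r}\big\rceil,\qquad R=\big\lceil27mM\sqrt{rKst}\big\rceil.$$
Then $2\le m\le400\tau^{1/r}$ and $200\tau\le M\le2^r\cdot200\tau$. By (7), for large $C_1$,
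$$10KM^2t/s\le C^r\kappa^{-2}\tau^4\le\varepsilon^{-4}\le U.$$
So (5) holds. It also implies $U\ge K\ge4/\eta^2$.

Let $h^*\in\mathcal H_0^s$ maximize $\sum_{i\text{ planted}}\hat h_i$, with ties broken in a fixed way. It depends only on the planted set. Each block contributes at least $0$ to this sum, because $\mathcal H_0$ is closed under negation. A block with exactly one planted coordinate contributes at least $\kappa$.

For each random string, each of the following three events has probability at least $0.99$.

*No vector is too long.* A coordinate of level $j$ contributes at most $2m^{2j}$ to the sum of the parties' squared norms. The expectation of that sum is at most
$$\sum_j3mN_j\cdot2m^{2j}+sM^2\le7rKt\,m^2M^2.$$
Markov's inequality applies, since $R^2/s\ge700\,rKt\,m^2M^2$.

*The noise is small.* Condition on the planted set. For a fixed classifier $f$, Hoeffding's inequality and (3) give
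$$\Pr\Big[\Big|\sum_{i\text{ not planted}}\zeta_i\hat f_i\Big|>4\sqrt{st}\Big]\le2e^{-8t}.$$
A union bound covers $h^*$ and all possible outputs, since $2(2^t+1)e^{-8t}<0.01$.

*The output misses the signal.* For the output $f$, the quantity $|\hat f_J|\in[0,1]$ is a function of $(J,\Pi)$. By (3), the average of $|\hat f_i|$ over all coordinates is at most $U^{-1/2}$. A coordinate is empty with probability at least $1/2$, so $\mathbb E_{P_r^{0,0}}|\hat f_J|\le2U^{-1/2}\le\eta$. Proposition 1 gives
$$\mathbb E\sum_{i\text{ planted}}|\hat f_i|=s\,\mathbb E_{P_r^{me_r,0}}|\hat f_J|\le2\eta s.$$
With probability at least $0.99$, this sum is at most $200\eta s=\kappa s/10$.

With positive probability, these three events and the two events in (F4) all occur. Then (1) and (4) imply
$$M\kappa s/10+4\sqrt{st}\ \ge\ M\kappa s/5-4\sqrt{st}-2\varepsilon kR.$$
We have $8\sqrt{st}=8s\kappa\tau\le M\kappa s/25$ and $R\le28mM\sqrt{rK}\,s\kappa\tau$. It follows that
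$$1\le1000\,\varepsilon k\,m\tau\sqrt{rK}\le C^r\varepsilon k\,\tau^{1+1/r}\kappa^{-2}.$$
This contradicts (7) when $C_1$ is large. ∎

### A.5 Proof of Theorem 1

*An orthogonal system.* Let $D=\min\{d-1,\lceil\log_2(1/\varepsilon)\rceil+1\}\ge2$. By Bertrand's postulate, there is an odd prime $p$ with
$$\varepsilon^{-4/(D-1)}\le p\le4\varepsilon^{-4/(D-1)}.$$
Let $\mathcal X_0=\{0,\dots,p-1\}^D$, and let $\mathcal H_0$ be the halfspaces restricted to this grid.

Let $\chi:\mathbb Z\to\{-1,0,1\}$ have period $p$. It equals $0$ at $0$, equals $1$ on $1,\dots,(p-1)/2$, and equals $-1$ on the other residues. For $\omega\in\{1\}\times\{0,\dots,p-1\}^{D-1}$, define $\varphi_\omega(x)=\chi(\omega\cdot x)$.

Two distinct such vectors are linearly independent modulo $p$. So the functions $\varphi_\omega$ are pairwise independent with mean zero, and hence orthogonal. There are $U=p^{D-1}\ge\varepsilon^{-4}$ of them.

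Let $h_a(x)=2\cdot\mathbf 1[\omega\cdot x\ge a]-1$. We can write
$$\varphi_\omega=\sum_{a=1}^{Dp^2}\big(\chi(a)-\chi(a-1)\big)\frac{h_a+1}2.$$
The increments of $\chi$ in this sum have total absolute value $4Dp$. Taking the inner product with $\varphi_\omega$ gives
$$2/3\le\|\varphi_\omega\|^2\le2Dp\max_a|\langle\varphi_\omega,h_a\rangle|.$$
Thus Assumption 1 holds with $\kappa=1/(3Dp)$.

*The embedding.* Let $s=\lfloor d/(D+1)\rfloor\ge1$. Map $(b,x)$ to the vector in $\mathbb R^d$ that has $(x,1)$ in its $b$-th group of $D+1$ entries and zeros elsewhere. Every member of $\mathcal H_0^s$ becomes a halfspace. So a protocol of cost $T$ for $\mathrm{HS}_d$ learns $\mathcal H_0^s$. Necessarily $T\ge1$. On this domain the protocol has at most $2^{t_0}$ transcripts, where
$$t_0=T\big\lceil\log_2(2sp^D+2)\big\rceil\le CT\log(d/\varepsilon).$$

Next we check that $s\le9t_0$. Give every party the same $s$ examples, one in each block, with uniformly random labels. This input is realizable. A fixed classifier has error at most $1/4$ with probability at most $e^{-s/8}$. Hence $2^{t_0}e^{-s/8}\ge2/3$, which gives $s\le9t_0$.

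Apply Proposition 2 with $t=9t_0$. We have $D\le C\log(1/\varepsilon)$ and $s\ge d/(2D+2)$. For either value of $D$,
$$\kappa^6\ge cD^{-6}\varepsilon^{24/(d-2)}.$$
Substituting these bounds proves the theorem. ∎

### A.6 Proof of Theorem 2

**The class.** Put $L=\lceil d/\varepsilon\rceil$ and
$$\gamma=100\varepsilon,\quad m=2L^2,\quad\rho=\gamma/m,\quad U=\lceil\rho^{-2}\ln L\rceil,\quad n=L^{12},\quad s=\Big\lfloor\frac d{7\log_2L}\Big\rfloor.$$
Then $s\ge1$ and $2U\le L^7$. The domain is $[s]\times\{\pm1\}^U$. A hypothesis chooses, in each block, one function of the form $x\mapsto\pm x_l$. The class has $(2U)^s\le2^d$ members, so its VC dimension is at most $d$.

Suppose a protocol learns this class at cost at most $T=\lfloor c_1s/\varepsilon^2\rfloor$. We first choose $c_1$ small and then choose $\varepsilon_0$ small. In particular $1\le T\le L^2$.

**The input.** Each coordinate $i=(b,l)$ is independently planted with probability $1/U$. Otherwise it receives a uniform type $w\in[m]$ and a fair sign $\xi_i$. Let $W$ list all types, including the planted ones. Define
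$$(\theta_i,\theta_i')=\rho\cdot\begin{cases}(w+\xi_i,\ w)&w\text{ odd},\\(w,\ w+\xi_i)&w\text{ even},\\(m,\ 1)&i\text{ planted}.\end{cases}$$
All entries lie in $[0,1/2]$. Let $\bar\theta,\bar\theta'$ be obtained by replacing every sign by $0$.

In block $b$, Alice receives $n$ independent points from the product distribution with mean $\theta_b$, all labeled $+1$. Bob receives $n$ independent points from the product distribution with mean $\theta'_b$, all labeled $-1$.

For a classifier $f$, let $F_b$ be the multilinear extension of $f(b,\cdot)$. The population advantage of $f$ is
$$A(f)=\frac1{2s}\sum_b\big(F_b(\theta_b)-F_b(\theta_b')\big).$$
Under the product distribution with mean $\vartheta$, we have $(1-\vartheta_l^2)\,\partial_lF_b(\vartheta)=\mathbb E[f(b,x)(x_l-\vartheta_l)]$. Bessel's inequality therefore gives
$$\sum_l(\partial_lF_b(\vartheta))^2\le2\quad\text{for }\vartheta\in[0,1/2]^U. \tag{8}$$
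Also $|\partial_lF_b|\le1$.

In Steps 1–4, fix the random string and let $f$ be the output.

**Step 1: Examples carry little information.** Extend $\Pi$ to $\tilde\Pi$ by recording, with each transmitted example, its first position in the pooled sample. Let $\mu_a$ be the law of the example at position $a$ given $(W,\xi)$. Let $\bar\mu_a$ be the corresponding law with mean $\bar\theta_b$ or $\bar\theta_b'$.

Define a reference measure $Q(\cdot\mid W)$ on extended transcripts, one symbol at a time. Choose uniformly among the two bits and the $2ns$ positions. When a position $a$ is chosen for the first time, draw its content from $\bar\mu_a$. The extended transcripts are prefix-free, so $Q$ has total mass at most one.

Given $(W,\xi)$, an extended transcript has probability at most $\prod_a\mu_a(x_a)$, where the product runs over its distinct positions. Put $\ell_a=\ln(\mu_a(x_a)/\bar\mu_a(x_a))$. Then
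$$I(\xi;\Pi\mid W)\le\mathbb E\ln\frac{\Pr(\tilde\Pi\mid W,\xi)}{Q(\tilde\Pi\mid W)}\le T\ln(2ns+2)+T\,\mathbb E\max_a(\ell_a)_+.$$
Because both laws are products, $\mathbb Ee^{\ell_a}\le(1+2\rho^2)^U$. By Jensen's inequality, $\mathbb E\max_a(\ell_a)_+\le\ln(1+2ns\,e^{2U\rho^2})$. Therefore
$$\mathcal I:=I(\xi;\Pi\mid W)\le CT\ln L. \tag{9}$$

**Step 2: The output misses the signal.** Draw a uniform coordinate $J$ and overwrite its means by $(u\rho,v\rho)$. Let $P^{u,v}$ be the law of $(J,W_{-J},\Pi)$. The $m$ types are the edges of the path
$$(0,1),\ (2,1),\ (2,3),\ \dots,\ (m,m-1),\ (m,m+1).$$
Let $\Delta_w$ be the total variation distance across edge $w$. Each type has expected count at least $sU/(2m)$, so (F2) gives $\sum_w\Delta_w^2\le4m\mathcal I/(sU)$. By (9) and the definition of $U$,
$$\delta:=\sum_w\Delta_w\le2m\sqrt{\mathcal I/(sU)}\le C\gamma\sqrt{T/s}\le C\sqrt{c_1}.$$

Given $(J,W_{-J})$, the two samples are independent, with laws depending only on $u$ and only on $v$. Thus (F3) gives $\mathrm{TV}(P^{m,1},P^{0,1})\le2\sqrt\delta$. The law obtained by conditioning on $J$ not being planted is a mixture of the laws on the path. It is therefore within $\delta+2\sqrt\delta$ of $P^{m,1}$.

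Let $\bar A(f)$ be $A(f)$ evaluated at $(\bar\theta,\bar\theta')$. Let $\vartheta^{b,l}$ agree with $\bar\theta_b$ before entry $l$ and with $\bar\theta_b'$ from entry $l$ onward. Put $\omega_{b,l}=|\partial_lF_b(\vartheta^{b,l})|$. The vectors $\bar\theta$ and $\bar\theta'$ differ only at planted coordinates, so telescoping gives
$$|\bar A(f)|\le\frac\gamma{2s}\sum_{i\text{ planted}}\omega_i.$$

The derivative $\partial_lF_b$ does not depend on entry $l$. Hence $\omega_J\in[0,1]$ is a function of $(J,W_{-J},\Pi)$. A block with $q$ planted coordinates has at most $q+1$ distinct points $\vartheta^{b,l}$, and $\mathbb Eq=1$. By (8), $\mathbb E\sum_l\omega_{b,l}^2\le4$. It follows that $\mathbb E[\omega_J\mid J\text{ not planted}]\le4/\sqrt U$, and so
$$\mathbb E|\bar A(f)|\le\frac\gamma2\,\mathbb E_{P^{m,1}}\omega_J\le\frac\gamma2\Big(\frac4{\sqrt U}+\delta+2\sqrt\delta\Big). \tag{10}$$

**Step 3: The noise cannot be exploited.** Fix $W$ and a classifier $g$. By multilinearity, $\Lambda_g(\xi)=A(g)-\bar A(g)$ has mean zero. By (8), at every $\xi$ the squared changes of $\Lambda_g$ under single sign flips sum to at most $\nu=4\rho^2/s$.

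Any mean-zero function of fair signs with this property satisfies $\ln\mathbb Ee^{\lambda\Lambda_g}\le\lambda^2\nu$ for all real $\lambda$. This is Herbst's argument for the logarithmic Sobolev inequality on the cube [Boucheron et al., 2013, Section 5.2].

Apply the Donsker–Varadhan inequality to the law of $\xi$ given $(W,\Pi)$, and average. For $\lambda>0$ this gives $\lambda\,\mathbb E|\Lambda_f|\le\mathcal I+\ln2+\lambda^2\nu$. Optimizing over $\lambda$,
$$\mathbb E|A(f)-\bar A(f)|\le2\sqrt{\nu(\mathcal I+1)}\le\frac{C\rho\sqrt{\ln L}}\varepsilon\le\frac{C\gamma\sqrt{\ln L}}L. \tag{11}$$

**Step 4: The sample cannot be memorized.** Let $h^*$ maximize $A$ over the class. Let $E$ be the largest value of $|\mathrm{adv}(g)-A(g)|$ over $g=h^*$ and all possible outputs $g$. There are at most $(2s2^U+2)^T$ possible outputs. Hoeffding's inequality, applied conditionally on $(W,\xi)$, gives
$$\mathbb E\,E\le C\sqrt{\frac{T(U+\ln s)}{ns}}\le CL^{-3/2}\le\frac{C\gamma}{\sqrt L}. \tag{12}$$

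**Step 5: The contradiction.** By (F4), with probability more than $0.13$, the guarantee (1) holds and at least $s/5$ blocks contain a planted coordinate. Each block contributes nonnegatively to $A(h^*)$, because the class allows negation. On this event, therefore, $A(h^*)\ge(\gamma-\rho)/10\ge\gamma/20$. Since $2\varepsilon=\gamma/50$, we obtain
$$|\bar A(f)|+|A(f)-\bar A(f)|+2E\ge0.03\gamma.$$

By (10)–(12), the left side has expectation at most $\gamma/1000$ when $c_1$ and $\varepsilon_0$ are small enough. By Markov's inequality, the displayed event then has probability at most $1/30$, a contradiction. Hence $T_2(\mathcal H,\varepsilon)>c_1s/\varepsilon^2$, which proves the theorem. ∎
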